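# The Matrix–Vector Cost of Online PCA against Adaptive Adversaries: A Phase Diagram for Every Dimension and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In online principal component analysis, a learner chooses a $k$-dimensional subspace of $\mathbb R^n$ in each of $T$ rounds and competes with the best fixed subspace. Against an oblivious adversary, $k$ matrix–vector products per round give nearly optimal regret. We determine the cost when the adversary can react to earlier plays. With $ks$ products per round, the minimax regret is
$$
\widetilde\Theta\Big(k\sqrt T+\min\Big\{\frac{kT}{s^2},\ \frac{n}{s^3}\Big\}\Big)
$$
for every $k\le n/2$, every $T$ and every $s\ge2$. The budget needed for optimal regret is therefore not monotone in the horizon. It grows like $kT^{1/4}$, peaks at $k^{4/5}n^{1/5}$, and then decreases until $2k$ products suffice. In high dimension we also determine the logarithmic factors: the minimax regret is of order $k\min\{T,\sqrt{T\log n}+T\log^2n/s^2\}$. The upper bounds project onto the span of $k$ fresh Gaussian samples whose log-covariance is periodically clipped. The general lower bound rests on a determinant inequality for singular Wishart matrices that remains valid after a number of queries proportional to $n$.

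## 1 Introduction

Online principal component analysis (PCA) is the matrix analogue of prediction with expert advice. In round $t$ the learner plays a rank-$k$ projector $P_t$ and earns $\operatorname{Tr}(G_tP_t)$ for a gain matrix $0\preceq G_t\preceq I$. The optimal regret is of order $k\sqrt{T\log(n/k)}$, and matrix multiplicative weights attains it using an eigendecomposition in every round (Warmuth and Kuzmin, 2008; Nie et al., 2016). Hazan et al. (2010) asked whether such regret can be obtained more cheaply. Much of the later work measures cost in matrix–vector products.

The available guarantees depend on what the adversary sees. If the gains are fixed in advance, Oja's rule with a random step size is nearly optimal with $k$ products per round (Buzaglo et al., 2026). That work lists adaptive adversaries among its main open directions. Against them, the rank-one sketch of Carmon et al. (2019) uses $\widetilde O(T^{1/4})$ products per round when $k=1$. How many products does adaptivity require, and must their number keep growing with the horizon?

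We first answer this in high dimension. An adaptive adversary can stop rewarding every direction that has been played. The learner must then find $k$ new good directions in each round, and with $s$ products per direction it loses about $(\log n/s)^2$ on each. We prove upper and lower bounds that match up to universal constants.

We then allow any dimension. In $n/(ks)$ rounds the learner makes enough queries to read an entire matrix. We show that the computational part of the regret stops growing at that time, at height $n/s^3$. Thus the price of limited computation is set by the shorter of two times, the horizon and the reading time.

**Contributions.**

- **A phase diagram for every dimension and rank.** Theorem 5.2 determines the minimax regret up to logarithmic factors. Its lower bound loses no logarithms.
- **The largest budget over all horizons.** Optimal regret never needs more than $\widetilde O(k^{4/5}n^{1/5})$ products per round, and this is tight at $T\approx(n/k)^{4/5}$ (Corollary 5.4). Once $T\ge(n/k)^2\log(en/k)$, a budget of $2k$ suffices.
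- **Exact logarithmic factors in high dimension.** Theorem 4.3 determines the minimax regret up to universal constants whenever $kT\le n^{1/4}$.

## 2 Related Work

Earlier results differ in the adversary they allow, the rank they handle, and whether they give lower bounds.

**Oblivious adversaries.** Buzaglo et al. (2026) obtain regret within a factor $O(\sqrt{\log T})$ of optimal with $k$ products per round and linear memory. They note that an adversary who sees the iterate defeats Oja's rule by rewarding only orthogonal directions. Our lower bounds apply this idea to all past plays and to arbitrary learners.

**Sketches and perturbed leaders.** The perturbed-leader methods of Garber et al. (2015) and Kotłowski and Warmuth (2015) lose polynomial factors of $n$ in regret. Allen-Zhu and Li (2017) and Carmon et al. (2019) avoid this loss for $k=1$. Our potential is the determinant version of the one used by Carmon et al. Running their sketch with a smaller step size gives regret $\widetilde O(\sqrt T+T/s^2)$, which is the rank-one case of one branch of our upper bound. For general $k$, Diakonikolas et al. (2021) implement multiplicative weights over the convex hull of the projectors using approximate PCA.

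**Query lower bounds.** Simchowitz et al. (2018) prove tight lower bounds for offline PCA. Lemma A.4 adapts their determinant recursion for a spiked Wigner matrix. Braverman et al. (2020) show that adaptive queries to a Wishart matrix leave a smaller Wishart matrix, and use this to study the smallest eigenvalue. We use the same fact to bound the *number* of nearly null directions that an algorithm can find.

**What this paper adds.** We know of no published lower bound on online PCA regret in terms of the product budget, and of no published upper bound exhibiting the dimension-limited regime. Some ingredients have classical precedents. Clipping is related to fixed share (Herbster and Warmuth, 1998) and capping (Warmuth and Kuzmin, 2008). Alternating copies of a learner is the device of Weinberger and Ordentlich (2002) for delayed feedback.

## 3 Preliminaries

**Notation.** Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\operatorname{top}_j(A)$ is the sum of the $j$ largest. We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Throughout, $1\le k\le n/2$, $T\ge1$ and $s\ge2$ are integers, and
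$$
N:=n/k,\qquad \Lambda:=\log(eN),\qquad \ell:=\log(2nT).
$$
Tildes hide powers of $\ell$.

**Protocol.** In round $t$ the learner makes at most $ks$ adaptive queries. A query consists of a vector $v$ and real numbers $a_1,\dots,a_{t-1}$, and returns $\sum_{j<t}a_jG_jv$. All other computation is exact and free. The learner then plays a rank-$k$ orthogonal projector $P_t$. The adversary chooses $0\preceq G_t\preceq I$ as a function of $P_1,\dots,P_{t-1}$ and its own randomness.

**Regret.** Define
$$
\operatorname{Reg}:=\operatorname{top}_k\Big(\sum_{t=1}^TG_t\Big)-\sum_{t=1}^T\langle G_t,P_t\rangle,
\qquad
\mathcal R:=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\operatorname{Reg}.
$$
Our bounds involve a statistical term and a computational term:
$$
\mathsf S:=k\min\{T,\sqrt{T\Lambda}\},
\qquad
\mathsf C:=\frac{k}{s^2}\min\Big\{T,\frac Ns\Big\}=\min\Big\{\frac{kT}{s^2},\frac n{s^3}\Big\}.
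$$

The bound
$$
\mathcal R\ge c\,\mathsf S \tag{1}
$$
is classical and holds for any budget. Take diagonal gains with independent fair $0/1$ entries, so that the learner earns $kT/2$ in expectation. Form $k$ groups of $g=\lfloor N\rfloor\ge2$ coordinates. The best coordinate of each group earns at least $T/2+c\min\{T,\sqrt{T\log g}\}$ in expectation.

## 4 Case I: High Dimension

### 4.1 Projection onto a Gaussian Sample

Let $U\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. For symmetric $Y$, the columns of $e^{Y/2}U$ are $k$ samples from $\mathcal N(0,e^Y)$. Let $V(Y)$ be an orthonormal basis of their span, and set
$$
P(Y):=V(Y)V(Y)^\top,\qquad \Phi(Y):=\mathbb E\log\det(U^\top e^YU).
$$
The sample size fixes the rank of $P(Y)$, and the covariance favors the leading eigendirections of $Y$.

**Lemma 4.1 (Sketch potential).** *For all symmetric $Y$ and $D$, with $V=V(Y)$,*
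$$
\Phi(Y+D)-\Phi(Y)\le\mathbb E\log\det(V^\top e^DV), \tag{2}
$$
$$
\operatorname{top}_k(Y)\le\Phi(Y)-\Phi(0)+3k\Lambda. \tag{3}
$$

The proof is in Appendix A.1. The lemma implies that playing $P(\eta\sum_{j<t}G_j)$, with a fresh $U$ in each round, has regret $O(k\Lambda/\eta+\eta kT)$. Approximating this projector takes $O(\sqrt{\eta T\ell}+\ell)$ products per column. A small budget therefore forces a small step size $\eta$.

### 4.2 An Adversary That Deletes Played Directions

The next proposition reduces both of our computational lower bounds to offline questions.

**Proposition 4.2 (Reduction).** *Let $1\le\tau\le T$, $r:=k(\tau+1)$ and $Q:=(s+1)k\tau\le n$. Let $H$ be a random symmetric matrix drawn by the adversary. Let $\mathcal E$ be an event, determined by the adversary's randomness, on which $0\preceq H\preceq I$. For every learner there are an adversary and an algorithm making adaptive orthonormal queries $\Psi=[v_1,\dots,v_Q]$ to $H$ such that*
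$$
\operatorname{Reg}\ge\mathbf 1_{\mathcal E}\big[k\tau\,\lambda_r(H)-\operatorname{top}_{k\tau}(\Psi^\top H\Psi)\big].
$$

*Proof.* Let $\Pi_t$ project onto the sum of the ranges of $P_1,\dots,P_{t-1}$. On $\mathcal E$ the adversary plays
$$
G_t=(I-\Pi_t)H(I-\Pi_t)\qquad(t\le\tau).
$$
It plays zero after round $\tau$, and plays zero throughout if $\mathcal E$ fails.

The algorithm simulates $\tau$ rounds with the displayed gains, extending the learner's strategy arbitrarily to replies that cannot occur in a legal game. After each round it queries $H$ on a basis of the played subspace. One further product $Hv$ then determines all of $G_1v,\dots,G_{t-1}v$. This uses at most $Q$ queries, which we orthonormalize and pad to exactly $Q$. Their span contains the range of $\Pi_{\tau+1}$.

Suppose $\mathcal E$ holds. The matrix $(I-\Pi_t)P_t(I-\Pi_t)$ is a positive semidefinite contraction supported on the range of $\Pi_{t+1}-\Pi_t$. Hence
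$$
\sum_{t\le\tau}\langle G_t,P_t\rangle\le\langle H,\Pi_{\tau+1}\rangle\le\operatorname{top}_{k\tau}(\Psi^\top H\Psi).
$$
The span of the top $r$ eigenvectors of $H$ meets $\ker\Pi_{\tau+1}$ in dimension at least $k$. Every unit vector in this intersection earns at least $\lambda_r(H)$ in each of the first $\tau$ rounds. ∎

By this simulation, our lower bounds also hold if a query returns the product with every past gain separately, and if unused queries carry over to later rounds.

### 4.3 The High-Dimensional Phase Diagram

**Theorem 4.3.** *If $kT\le n^{1/4}$, then*
$$
\mathcal R\asymp k\min\Big\{T,\ \sqrt{T\log n}+\frac{T\log^2n}{s^2}\Big\}.
$$

Appendix A gives the proof. Regret is linear in $T$ until $s$ exceeds a constant multiple of $\log n$. For $T$ large compared with $\log n$, the optimal order $k\sqrt{T\log n}$ is first reached at $s\asymp T^{1/4}\log^{3/4}n$.

## 5 Case II: Arbitrary Dimension

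### 5.1 Reading and Clipping

The sketch becomes expensive because the spectrum of $Y$ widens with time. Eigenvalues far from $\lambda_k(Y)$ have little influence on $P(Y)$, however: their eigendirections are almost fully kept or almost fully discarded. A learner that knows $Y$ can clip its spectrum to an interval of length $O(\ell)$ at negligible cost in regret.

Reading $Y$ takes about $N/s$ rounds, during which it must stay fixed. We therefore run two copies of the learner on alternate blocks of rounds. While one copy plays, the matrix of the other is read and clipped. The spectral width then stays at $O(\ell+\eta N/s)$ for the whole game.

When $s$ is constant, we cannot afford an accurate sketch. We instead sample from the last fully read matrix and tilt the sampled subspace using one product per column. The reward gained by tilting pays for the second-order loss from using stale information.

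### 5.2 Two Time Scales, Three Regimes

**Definition 5.1.** The problem is *statistically limited* if $\mathsf C\le k\sqrt T$. Otherwise it is *horizon limited* if $T\le N/s$ and *dimension limited* if $T>N/s$.

### 5.3 The Full Phase Diagram

**Theorem 5.2.** *There is a universal constant $C_0$ such that the following hold for all $1\le k\le n/2$, $T\ge1$ and $s\ge2$.*

*(i) Lower bound:* $\ \mathcal R\ge c(\mathsf S+\mathsf C)$.

*(ii) Large budgets: if $s\ge C_0\ell$, then* $\ \mathcal R\le C(\mathsf S+\Lambda\ell\,\mathsf C)$.

*(iii) Two products per column:* $\ \mathcal R\le C(\mathsf S+n\Lambda)$.

*Consequently, for all parameters,*
$$
c(\mathsf S+\mathsf C)\le\mathcal R\le C(\mathsf S+\Lambda\ell^3\,\mathsf C).
$$

Parts (i)–(iii) are proved in Appendix B. For $s<C_0\ell$, the last display follows from (iii), the trivial bound $\mathcal R\le kT$, and $\min\{kT,n\Lambda\}\le\Lambda s^3\mathsf C$.

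**Remark 5.3 (Regret as the horizon grows).** If $s\ge N^{1/5}$, the problem is statistically limited at every horizon. Otherwise it passes through the following ranges.

| Horizon | Regime | Regret, up to logarithms |
|---|---|---|
| $T\le s^4$ | statistically limited | $k\sqrt T$ |
| $s^4<T\le N/s$ | horizon limited | $kT/s^2$ |
| $N/s<T<N^2/s^6$ | dimension limited | $n/s^3$ |
| $T\ge N^2/s^6$ | statistically limited | $k\sqrt T$ |

We can also fix the target regret and solve for the budget.

**Corollary 5.4 (Phase diagram in the budget).** *Let $s_\star:=\max\{1,\min\{T^{1/4},(N^2/T)^{1/6}\}\}$.*

*(i) If $\mathcal R\le Ak\sqrt T$ with $A\ge1$, then $s\ge c\,s_\star/\sqrt A$.*

*(ii) If $s\ge C_0\ell s_\star$, or if $T\ge N^2\Lambda$, then $\mathcal R\asymp\mathsf S$.*

*The maximum of $ks_\star$ over $T$ is of order $k^{4/5}n^{1/5}$, attained at $T\asymp N^{4/5}$.*

*Proof.* Substitute $\mathsf C/(k\sqrt T)=\min\{\sqrt T/s^2,\ N/(s^3\sqrt T)\}$ into Theorem 5.2 and use $\Lambda\le2\ell$. The two expressions inside the minimum defining $s_\star$ agree at $T=N^{4/5}$. ∎

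## 6 Conclusion

Against an adaptive adversary, a learner with $s$ products per column loses about $k/s^2$ per round until it has had time to read the matrix once. This determines the minimax regret of online PCA up to logarithmic factors for every budget of at least $2k$. The bounds match up to constants when $kT\le n^{1/4}$ and when $T\ge N^2\Lambda$.

Between these ranges we have not determined the exact logarithmic factors, and we give no upper bounds for budgets below $2k$. Our results count products in exact arithmetic. They do not give running-time lower bounds for gains whose entries are supplied explicitly.

## Appendix A: High-Dimensional Theory

We use the following standard facts in both appendices.

- **(F1)** For symmetric $Y,D$, the eigenvalue vector of $Y+D$ is majorized by the vector of log-eigenvalues of $e^{Y/2}e^De^{Y/2}$. This is the log-majorization form of the Golden–Thompson inequality (Bhatia, 1997, Section IX.3).
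- **(F2)** For a standard Gaussian $m\times k$ matrix $U$ with $m\ge k$, $\det(U^\top U)$ is distributed as a product of independent variables $\chi^2_m,\dots,\chi^2_{m-k+1}$. Also, $\log j-2/j\le\mathbb E\log\chi_j^2\le\log j$.
- **(F3)** A $\kappa$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\log\mathbb Ee^\varphi\le\mathbb E\varphi+\kappa^2/2$. A standard Gaussian $n\times m$ matrix has norm above $\sqrt n+\sqrt m+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F4)** Let $W$ be an $n\times n$ Gaussian orthogonal ensemble (GOE) matrix, with variance $1/n$ off the diagonal and $2/n$ on it. Then $\mathbb P(\|W\|>2+x)\le2e^{-nx^2/4}$ (Davidson and Szarek, 2001). The Kolmogorov distance between its spectral distribution and the semicircle law is $O_P(n^{-2/5})$ (Bai et al., 2002).

### A.1 Proof of Lemma 4.1

By the Cauchy–Binet formula,
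$$
F(y):=\mathbb E\log\det\big(U^\top\operatorname{diag}(e^{y})U\big)
=\mathbb E\log\sum_{|\mathcal I|=k}e^{\sum_{i\in\mathcal I}y_i}\det(U_{\mathcal I})^2,
$$
where $U_{\mathcal I}$ consists of the rows indexed by $\mathcal I$. This function is finite, symmetric and convex, so it is monotone under majorization. By rotation invariance, $\mathbb E\log\det(U^\top AU)$ is $F$ evaluated at the log-eigenvalues of $A\succ0$. Hence (F1) gives
$$
\Phi(Y+D)\le\mathbb E\log\det(U^\top e^{Y/2}e^De^{Y/2}U).
$$
Write $e^{Y/2}U=VR$ with $R$ square. The last determinant equals $\det(U^\top e^YU)\det(V^\top e^DV)$, which proves (2).

For (3), keep only the term indexed by the $k$ largest eigenvalues. As in the initialization estimate of Buzaglo et al. (2026), (F2) gives
$$
\Phi(Y)-\Phi(0)\ge\operatorname{top}_k(Y)-\log\binom nk-2k.
$$
Finally, $\log\binom nk+2k\le3k\Lambda$. ∎

For $0<\eta\le1$ and $0\preceq G\preceq I$, we have $e^{\eta G}\preceq I+\eta G+\eta^2I$. Using $\log\det A\le\operatorname{Tr}(A-I)$ in (2) yields
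$$
\Phi(Y+\eta G)-\Phi(Y)\le\eta\,\mathbb E\langle G,P(Y)\rangle+\eta^2k. \tag{4}
$$

### A.2 Computing the Sketch

**Graph coordinates.** Work in an eigenbasis of $Y$. Split $Y=\operatorname{diag}(Y^{(1)},Y^{(2)})$ after the top $k$ eigenvalues, and split $U$ into the corresponding row blocks $U^{(1)},U^{(2)}$. Call $U$ *regular for $Y$* if
$$
\|U\|\le e^{6\ell}\qquad\text{and}\qquad\|(U^{(1)})^{-1}\|\le e^{6\ell}.
$$
The first condition fails with probability at most $nke^{-12\ell}$, by Markov's inequality. The distance from each row of $U^{(1)}$ to the span of the others is the absolute value of a standard Gaussian. The inverse squares of these distances sum to $\|(U^{(1)})^{-1}\|_F^2$, so the second condition fails with probability at most $k^{3/2}e^{-6\ell}$. Thus $U$ is regular with probability at least $1-e^{-4\ell}$. In that case $K:=U^{(2)}(U^{(1)})^{-1}$ has norm at most $e^{12\ell}$.

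If $f(Y^{(1)})$ is invertible, the range of $f(Y)U$ is the graph $\{(x,Z_fx)\}$ of
$$
Z_f:=f(Y^{(2)})\,K\,f(Y^{(1)})^{-1}. \tag{5}
$$
The projectors $P,P'$ onto the graphs of $Z,Z'$ satisfy
$$
\|P-P'\|=\|(I-P')P\|\le\|Z-Z'\|. \tag{6}
$$
The equality holds because the ranks agree. The inequality holds because a unit vector $(x,Zx)$ is within $\|Z-Z'\|$ of $(x,Z'x)$.

Set $L:=54\ell$. The next lemma is the usual Chebyshev approximation of the exponential (see Sachdeva and Vishnoi, 2014), together with a monotonicity property that we need.

**Lemma A.1 (Polynomial filter).** *For $w\ge0$ there is a polynomial $p$ of degree at most $C\sqrt{(w+\ell)\ell}$ such that $|p(x)-e^{x/2}|\le e^{-42\ell}$ on $[-L-w,L]$ and $p$ is nondecreasing on $[L,\infty)$.*

*Proof.* Put $z=(2L+w)/4$ and $u=1+(x-L)/(2z)$, so that the interval corresponds to $u\in[-1,1]$. Let $J$ be the difference of two independent Poisson variables of mean $z/2$. Then $\mathbb E\cos(J\theta)=e^{z(\cos\theta-1)}$. With $\mathcal T_j$ the Chebyshev polynomials, this gives $e^{x/2}=e^{L/2}\,\mathbb E\,\mathcal T_{|J|}(u)$ on the interval. Define
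$$
p(x):=e^{L/2}\,\mathbb E\big[\mathcal T_{|J|}(u)\mathbf 1_{|J|\le d}\big],\qquad d:=\lceil71\sqrt{z\ell}\,\rceil.
$$
Each $\mathcal T_j$ is nondecreasing on $[1,\infty)$, which gives monotonicity. For $\theta=\sqrt{\ell/z}\le1$, we have $\mathbb Ee^{\theta J}=e^{z(\cosh\theta-1)}\le e^{\ell}$. The error is therefore at most $e^{L/2}\,\mathbb P(|J|>d)\le2e^{-43\ell}\le e^{-42\ell}$. ∎

The filter must be centered near $\lambda_k(Y)$. The following routine tracks this value without extra queries.

**Block routine.** The inputs are a step size $\eta\le1$, a length $b$, and a known matrix $Y_1$ whose eigenvalues are all within $L$ of $\mu_1:=\lambda_k(Y_1)$. Take $p$ from Lemma A.1 with $w=\eta b$. In each round $t\le b$ of the block:

1. Draw a fresh $U_t$ and compute $X_t=p(Y_t-\mu_tI)U_t$.
2. Play a rank-$k$ projector $P_t$ whose range contains that of $X_t$.
3. Set $\mu_{t+1}=\mu_t+\eta\,\mathbf 1\{\sigma_{\min}(X_t)\ge1\}$ and $Y_{t+1}=Y_t+\eta G_t$.

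A product with $Y_t$ costs one query. Hence there are universal constants $C_0,c_0$ such that the routine uses at most $ks/2$ queries per round whenever
$$
s\ge C_0\ell\qquad\text{and}\qquad\eta b\le c_0s^2/\ell. \tag{7}
$$

**Lemma A.2 (Accuracy).** *If every $U_t$ is regular for $Y_t$, then $\|P_t-P(Y_t)\|\le e^{-4\ell}$ throughout the block, where $P(Y_t)$ is built from $U_t$.*

*Proof.* Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $Y_t-\mu_tI$. All are at least $-L-\eta b$.

We first show that $|x_k|\le15\ell$ in every round. Regularity gives
$$
e^{-6\ell}\min_{i\le k}|p(x_i)|\le\sigma_{\min}(X_t)\le e^{6\ell}\max_{i\ge k}|p(x_i)|.
$$
By Lemma A.1, the test in step 3 passes if $x_k\ge14\ell$ and fails if $x_k\le-14\ell$. The value $\lambda_k(Y_t)$ increases by an amount in $[0,\eta]$ per round. So $x_k$ moves by at most $\eta\le1$, cannot increase when it is above $14\ell$, and cannot decrease when it is below $-14\ell$. It starts at zero, which proves the claim.

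Let $f(x)=e^{x/2}$. For $i>k$, we have $f(x_i)\le e^{8\ell}$ and $|p(x_i)-f(x_i)|\le e^{-42\ell}$. For $i\le k$, both $p(x_i)$ and $f(x_i)$ are at least $e^{-8\ell}$, and
$$
|1/p(x_i)-1/f(x_i)|\le e^{-26\ell}.
$$
For $x_i\le L$ this follows from the approximation bound. For $x_i>L$ it holds because both reciprocals lie in $(0,2e^{-27\ell}]$. Applying (5) to $Y_t-\mu_tI$ gives
$$
\|Z_p-Z_f\|\le e^{12\ell}\big(e^{-42\ell}e^{8\ell}+e^{8\ell}e^{-26\ell}\big)\le e^{-4\ell}.
$$
Now apply (6). ∎

Over at most $T$ rounds, replacing $P(Y_t)$ by $P_t$ therefore changes the expected total reward by at most
$$
nTe^{-4\ell}+kT\cdot Te^{-4\ell}\le1. \tag{8}
$$

### A.3 The Upper Bound in Theorem 4.3

Here $\Lambda\asymp\ell\asymp\log n$. If $s<C_0\ell$ or $T<\Lambda$, the trivial bound $kT$ suffices. Otherwise, run one block with $Y_1=0$, $b=T$ and
$$
\eta=\min\{\sqrt{\Lambda/T},\ c_0s^2/(\ell T)\}.
$$
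The matrix $U_t$ is independent of $(Y_t,G_t)$, so (4) applies conditionally in each round. Summing it and using (3) and (8),
$$
\mathbb E\operatorname{Reg}\le\frac{3k\Lambda}\eta+\eta kT+1\le C\Big(k\sqrt{T\Lambda}+\frac{kT\Lambda\ell}{s^2}\Big).\qquad\blacksquare
$$

### A.4 The Spiked Instance

Let $W$ be as in (F4), and let $\Theta\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1/n)$ entries, independent of $W$. Set
$$
M:=W+\beta\,\Theta\Theta^\top,\qquad\beta:=1+\gamma.
$$
Assume $n^{-1/15}\le\gamma\le1/2$, $r\le2n^{1/4}$ and $Q\le n^{1/3}$. In this subsection, "with high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly over these parameters and over algorithms.

**Lemma A.3 (Spectrum).** *With high probability,*
$$
\|W\|\le2+\frac{\gamma^2}{100},\qquad\|\Theta\|^2\le\beta,\qquad2+\frac{\gamma^2}6\le\lambda_r(M)\le\lambda_1(M)\le2+4\gamma^2.
$$

*Proof.* The first bound follows from (F4). For any fixed symmetric $R$, computing entrywise variances gives
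$$
\mathbb E\big\|\Theta^\top R\,\Theta-\tfrac1n(\operatorname{Tr}R)I\big\|_F^2\le2r^2\|R\|^2/n. \tag{9}
$$
Taking $R=I$ and applying Markov's inequality proves the second bound.

Let $\rho\in\{1+\gamma/2,\ 1+2\gamma\}$ and $z=\rho+1/\rho$. Both values of $z$ lie in $[2+\gamma^2/6,\ 2+4\gamma^2]$. When the first bound holds, $R=(zI-W)^{-1}$ is positive definite with norm at most $7/\gamma^2$.

The semicircle integral of $1/(z-x)$ equals $1/\rho$. Integration by parts and (F4) therefore give, with high probability,
$$
\big|\tfrac1n\operatorname{Tr}R-1/\rho\big|\le7n^{-1/3}/\gamma^2=o(\gamma).
$$
Conditionally on $W$, the right side of (9) is $o(\gamma^2)$. Thus $\|\beta\Theta^\top R\,\Theta-(\beta/\rho)I\|=o(\gamma)$ with high probability.

The matrix $M-zI$ is congruent to $\beta R^{1/2}\Theta\Theta^\top R^{1/2}-I$. So $M$ has as many eigenvalues above $z$ as $\beta\Theta^\top R\,\Theta$ has above $1$. For the first value of $\rho$, we have $\beta/\rho\ge1+\gamma/3$, and there are $r$ such eigenvalues. For the second, $\beta/\rho\le1-\gamma/2$, and there are none. ∎

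**Lemma A.4 (Overlap).** *For any algorithm making adaptive orthonormal queries $\Psi=[v_1,\dots,v_Q]$ to $M$, with high probability*
$$
\log\det\big(I+\sqrt n\,\Theta^\top\Psi\Psi^\top\Theta\big)\le5\gamma Q.
$$

*Proof.* Fix the algorithm's random seed. Let $E_j$ project onto the span of $v_1,\dots,v_j$, and put $A_j=\Theta^\top E_j\Theta$.

*Step 1: a likelihood ratio.* Fix a unit vector $\omega\in\mathbb R^r$ and let $u=\Theta\omega$. Condition on $\Theta(I-\omega\omega^\top)$, which is independent of $u$. Then $M$ is the sum of $W$, a fixed matrix, and $\beta uu^\top$. Let $\mathcal L_j$ be the likelihood ratio of the first $j$ replies given $u$, relative to the model with $\beta uu^\top$ removed.

The component $E_{j-1}Mv_j$ is determined by earlier replies, by symmetry of $M$. Given $u$ and those replies, the compression of $W$ to $\ker E_{j-1}$ is a GOE matrix with unchanged entry variances. This follows by induction from rotation invariance and independence of the entries. Therefore
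$$
(I-E_{j-1})Wv_j\sim\mathcal N\big(0,\ (I-E_{j-1}+v_jv_j^\top)/n\big).
$$
The spike shifts this component of the reply by $\beta(u^\top v_j)(I-E_{j-1})u$. Under the spiked law, $\log\mathcal L_j=m_j+J_j/2$, where $m_j$ is a martingale with conditionally Gaussian increments. Their conditional variances sum to
$$
J_j\le n\beta^2\|u\|^2\|E_ju\|^2.
$$

*Step 2: growth in one direction.* Let $x>0$. Since $\mathbb E\exp(\gamma m_j-\gamma^2J_j/2)=1$, with probability at least $1-e^{-x}$,
$$
\log\mathcal L_j\le\beta J_j/2+x/\gamma.
$$
The projector $E_{j+1}$ is determined by the first $j$ replies. In the model without $\beta uu^\top$, it is independent of $u$. Changing measure gives, for $j<Q$,
$$
\mathbb E\Big[\mathcal L_j^{-1}\exp\Big(\frac{n\|E_{j+1}u\|^2}{2\beta}\Big)\Big]=(1+1/\gamma)^{(j+1)/2}\le e^{Q/(2\gamma)}.
$$
Apply Markov's inequality and combine the bounds. With probability at least $1-2e^{-x}$,
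$$
\|E_{j+1}u\|^2\le\beta^4\|u\|^2\|E_ju\|^2+\frac{2Q+8x}{n\gamma}. \tag{10}
$$

*Step 3: all directions.* Take $x=2r\log(3n)$. Apply (10) to every $j<Q$ and every $\omega$ in a $(1/n)$-net of the unit sphere of size at most $(3n)^r$. The total failure probability is at most $2Q(3n)^{-r}=o(1)$.

On the event $\|\Theta\|^2\le\beta$, the matrix $A_{j+1}-\beta^5A_j$ has norm at most $12$. Passing from the net to the sphere thus costs at most $24/n$. Put $\delta=n^{-1/2}$. The total error is $O(n^{-2/3}/\gamma)$, which is at most $\gamma\delta$ for large $n$. Hence
$$
A_{j+1}+\delta I\preceq\beta^5(A_j+\delta I).
$$
Since $A_{j+1}-A_j$ has rank at most one, all but at most one eigenvalue of $(A_j+\delta I)^{-1}(A_{j+1}+\delta I)$ equal one. The determinant of this matrix is therefore at most $\beta^5\le e^{5\gamma}$. Multiplying over $j<Q$ proves the lemma. ∎

### A.5 The Lower Bound in Theorem 4.3

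By (1), it suffices to prove $\mathcal R\ge ckT\min\{1,\log^2n/s^2\}$. This already follows from (1) if $n$ is bounded or $s>T^{1/4}\log n$. Otherwise, set
$$
\tau=T,\qquad r=k(T+1),\qquad Q=(s+1)kT,\qquad\gamma=\min\Big\{\frac12,\ \frac{\log n}{3000s}\Big\}.
$$
For large $n$ these satisfy the assumptions of Appendix A.4. Apply Proposition 4.2 with $H=(M+3I)/6$, taking $\mathcal E$ to be the event of Lemma A.3.

Suppose the conclusion of Lemma A.4 also holds. Let $\nu$ count the eigenvalues of $\Theta^\top\Psi\Psi^\top\Theta$ above $\gamma^2/100$. For large $n$, each contributes at least $(\log n)/3$ to the log-determinant. Thus
$$
\nu\le15\gamma Q/\log n\le kT/100.
$$
On a subspace of codimension $\nu$ in the range of $\Psi$, every unit vector $v$ satisfies
$$
v^\top Mv\le\|W\|+\beta\gamma^2/100\le2+\gamma^2/40.
$$
It follows that $\operatorname{top}_{kT}(\Psi^\top M\Psi)\le kT(2+\gamma^2/40)+4\gamma^2\nu$, and so
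$$
\operatorname{Reg}\ge\frac{kT\gamma^2}6\Big(\frac16-\frac1{40}-\frac1{25}\Big)\ge\frac{kT\gamma^2}{60}.
$$
The remaining outcomes have probability $o(1)$. On them, Proposition 4.2 and the definition of $\mathcal E$ still give $\operatorname{Reg}\ge-kT\gamma^2$. Therefore $\mathbb E\operatorname{Reg}\ge kT\gamma^2/100$ for large $n$. ∎

## Appendix B: Theory in Arbitrary Dimension

Both upper bounds use two copies of a learner. Divide the rounds into blocks of length $B$, the last possibly shorter, and assign the blocks to the copies alternately. Each copy uses only the gains of its own blocks. While a copy is idle, we read the sum of the gains in its last block with $n$ queries.

Since $\operatorname{top}_k$ is subadditive, the total regret is at most the sum of the regrets of the two copies. For the upper bounds we may assume $T\ge\Lambda$, because otherwise $\mathsf S=kT$.

### B.1 Clipping and the Proof of Theorem 5.2(ii)

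**Lemma B.1 (Clipping).** *Suppose $\lambda_1(Y)-\lambda_n(Y)\le T$, and let $\mu=\lambda_k(Y)$. Obtain $Y^c$ by clipping the eigenvalues of $Y$ to $[\mu-L,\mu+L]$. Let $h$ be the total amount by which eigenvalues are lowered. Then*
$$
\Phi(Y^c)\le\Phi(Y)-h+1/T,
\qquad
\langle Y^c-Y,P\rangle\ge-h\ \text{ for every orthogonal projector }P.
$$

*Proof.* The negative part of $Y^c-Y$ has trace $h$, which gives the second claim.

For the first, move the eigenvalue vector $y$ linearly to its clipped value. Along the way, the order is preserved and $y_k=\mu$. Differentiating the log-determinant gives $\partial_iF(y)=\mathbb E\,P(\operatorname{diag}y)_{ii}$.

Fix a point of the path, write $P=P(\operatorname{diag}y)$, and use (5) with $f(x)=e^{(x-\mu)/2}$. Suppose $U$ is regular. A coordinate being raised has $i>k$ and $y_i\le\mu-L$. Then $P_{ii}$ is at most the squared norm of the corresponding row of $Z_f$, so
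$$
P_{ii}\le e^{-L}\|K\|^2\le e^{-30\ell}.
$$
A coordinate being lowered has $i\le k$ and $y_i\ge\mu+L$. Then $1-P_{ii}$ is the squared distance from the $i$-th coordinate vector to the graph. This is at most the squared norm of column $i$ of $Z_f$, which is again at most $e^{-30\ell}$.

Including irregular $U$, we get $\partial_iF\le2e^{-4\ell}$ for raised coordinates and $\partial_iF\ge1-2e^{-4\ell}$ for lowered ones. The total displacement of the coordinates is at most $nT$, and $2nTe^{-4\ell}\le1/T$. ∎

*Proof of Theorem 5.2(ii).* If $s\ge N$, the learner can read every gain matrix and play the exact sketch. Then (3) and (4), with $\eta=\sqrt{\Lambda/T}$, give regret at most $4k\sqrt{T\Lambda}$.

Otherwise, set
$$
B=\lceil2N/s\rceil\le3N/s,\qquad b=\min\{T,B\},\qquad\eta=\min\{\sqrt{\Lambda/T},\ c_0s^2/(\ell b)\}.
$$
Each copy starts from $Y=0$, plays its blocks with the block routine, and clips $Y$ between them. By (7), playing takes at most $ks/2$ queries per round. At least $Bks/2\ge n$ queries remain in each full block for reading.

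Fix one copy. Let $S$ be the sum of its gains, $Y_{\rm end}$ its final matrix, and $h_{\rm tot}$ the sum of $h$ over its clippings. The spectral width of $Y$ grows by at most $\eta\le1$ per round and does not grow under clipping, so Lemma B.1 always applies. Its second claim, used with the best projector for $S$, gives
$$
\eta\operatorname{top}_k(S)-h_{\rm tot}\le\operatorname{top}_k(Y_{\rm end}).
$$
Its first claim and (4), summed over this copy's rounds, give
$$
\mathbb E\big[\Phi(Y_{\rm end})-\Phi(0)+h_{\rm tot}\big]\le\eta\,\mathbb E\sum_t\langle G_t,P(Y_t)\rangle+\eta^2kT+1.
$$
Combining these through (3) cancels $h_{\rm tot}$. By (8), the expected regret of the copy is at most
$$
\frac{3k\Lambda+1}\eta+\eta kT+1\le C\Big(k\sqrt{T\Lambda}+\frac{k\Lambda\ell b}{s^2}\Big).
$$
Finally, $kb/s^2\le3\mathsf C$. ∎

### B.2 Tilting and the Proof of Theorem 5.2(iii)

**Lemma B.2 (Two second-order bounds).** *Let $V\in\mathbb R^{n\times k}$ have orthonormal columns, let $P=VV^\top$, and let $0\preceq G\preceq I$.*

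*(a) If $V^\top Z=0$ and $P'$ projects onto the range of $V+Z$, then*
$$
\langle G,P'\rangle\ge\langle G,P\rangle+2\langle(I-P)GV,Z\rangle-\|Z\|_F^2.
$$

*(b)* $\ \log\det(V^\top e^GV)\le\langle G,P\rangle+\|(I-P)GV\|_F^2$.

*Proof.* (a) Rotate the columns of $V$ and $Z$ by the right singular vectors of $Z$. The columns of $V+Z$ become $v_j+z_jw_j$, where the $2k$ vectors $v_j,w_j$ are orthonormal. Put $a_j=v_j^\top Gv_j+2z_jw_j^\top Gv_j$. Column $j$ contributes
$$
\frac{a_j+z_j^2\,w_j^\top Gw_j}{1+z_j^2}
$$
to $\langle G,P'\rangle$. This contribution lies between $a_j/(1+z_j^2)$ and $1$. It is therefore at least
$$
\frac{a_j}{1+z_j^2}=a_j-z_j^2\,\frac{a_j}{1+z_j^2}\ge a_j-z_j^2.
$$
Sum over $j$.

(b) Let $\varphi(\theta)=\log\det(V^\top e^{\theta G}V)$, and let $P_\theta$ project onto the range of $e^{\theta G/2}V$. Differentiation gives
$$
\varphi'=\langle G,P_\theta\rangle,\qquad
\frac{dP_\theta}{d\theta}=\tfrac12\big[(I-P_\theta)GP_\theta+P_\theta G(I-P_\theta)\big].
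$$
Write $G_{11},G_{21},G_{22}$ for the blocks of $G$ relative to the range and kernel of $P_\theta$. Then
$$
\varphi''=\|G_{21}\|_F^2=\operatorname{Tr}(G^2P_\theta)-\operatorname{Tr}(GP_\theta GP_\theta),
$$
$$
\varphi'''=\langle G_{22}G_{21}-G_{21}G_{11},\,G_{21}\rangle\le\varphi''.
$$
Thus $\varphi''(\theta)\le e^\theta\varphi''(0)$. Integrating twice gives $\varphi(1)\le\varphi'(0)+(e-2)\varphi''(0)$. ∎

*Proof of Theorem 5.2(iii).* Set
$$
B=\lceil N\rceil,\qquad\eta=\min\{\sqrt{\Lambda/T},\ 1/(2B)\},\qquad\rho=2\eta.
$$
At the start of a block, the active copy knows $Y$, defined as $\eta$ times the sum of its earlier gains. Number the rounds of the block $1,\dots,b$. Define
$$
A_1=0,\qquad A_{t+1}=(1-\rho)A_t+\rho G_t,
$$
and let $P_t[V]$ project onto the range of $V+(I-VV^\top)A_tV$. In round $t$, draw a fresh copy $V_t$ of $V(Y)$ and play $P_t[V_t]$. Computing $A_tV_t$ takes $k$ queries. Another $k$ per round suffice for reading.

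*Step 1: a deterministic inequality.* Fix any $V$ and any gains for the block. Put
$$
P=VV^\top,\qquad g_t=(I-P)G_tV,\qquad Z_t=(I-P)A_tV.
$$
Then $Z_1=0$, $Z_{t+1}=Z_t+\rho(g_t-Z_t)$ and $\|g_t-Z_t\|_F^2\le k$. This is online gradient ascent (Zinkevich, 2003) on the concave functions $h_t(Z)=2\langle g_t,Z\rangle-\|Z\|_F^2$. For every $Z$,
$$
h_t(Z)-h_t(Z_t)\le2\langle g_t-Z_t,Z-Z_t\rangle\le\frac{\|Z_t-Z\|_F^2-\|Z_{t+1}-Z\|_F^2}\rho+\rho k.
$$
Let $D=\sum_tG_t$ and $g=\sum_tg_t=(I-P)DV$. Sum over $t$ and choose $Z=g/(b+1/\rho)$. Since $b\le1/\rho$,
$$
\sum_th_t(Z_t)\ge\frac{\|g\|_F^2}{b+1/\rho}-\rho kb\ge\eta\|g\|_F^2-2\eta kb.
$$
Apply Lemma B.2(a) in each round, and then Lemma B.2(b) to $\eta D\preceq I$. This gives
$$
\eta\sum_t\langle G_t,P_t[V]\rangle\ge\eta\langle D,P\rangle+\eta^2\|g\|_F^2-2\eta^2kb\ge\log\det(V^\top e^{\eta D}V)-2\eta^2kb. \tag{11}
$$

*Step 2: adaptive gains.* Build $V=V(Y)$ from an auxiliary Gaussian matrix independent of the whole game. Inequality (11) holds for this $V$ and the realized gains. The Gaussian matrix defining $V_t$ is independent of $(Y,A_t,G_t)$, so
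$$
\mathbb E\langle G_t,P_t[V_t]\rangle=\mathbb E\langle G_t,P_t[V]\rangle.
$$
Take expectations in (11), and apply (2) conditionally on $(Y,D)$:
$$
\mathbb E\big[\Phi(Y+\eta D)-\Phi(Y)\big]\le\eta\,\mathbb E\sum_t\langle G_t,P_t[V_t]\rangle+2\eta^2kb.
$$
Sum over the copy's blocks and use (3). Its expected regret is at most
$$
3k\Lambda/\eta+2\eta kT\le C(k\sqrt{T\Lambda}+n\Lambda).\qquad\blacksquare
$$

### B.3 A Determinant Bound for Singular Wishart Matrices

Let $\mathcal W(n,m)$ denote the law of $XX^\top$ for a standard Gaussian $X\in\mathbb R^{n\times m}$.

**Lemma B.3.** *Let $W\sim\mathcal W(n,n-r)$, where $r+Q\le n/2$, and let $0<a\le n/8$. For any algorithm making adaptive orthonormal queries $\Psi=[v_1,\dots,v_Q]$ to $W$,*
$$
\mathbb E\log\det\big(I+a(\Psi^\top W\Psi)^{-1}\big)\le Q\Big(\frac{2(r+2)}n+3\sqrt{\frac an}\Big)+\frac n{2a}.
$$

*Proof.* Fix the algorithm's seed and write $m=n-r$. For $A\succeq0$ with $\Psi^\top A\Psi\succ0$, let $A/\Psi$ be the Schur complement on the orthogonal complement of the queries. It satisfies
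$$
x^\top(A/\Psi)x=\min_y\,(x+\Psi y)^\top A(x+\Psi y). \tag{12}
$$

*Step 1: the unexplored matrix.* We use the argument of Braverman et al. (2020). Rotate so that $v_1$ is the first coordinate vector. Let $\xi^\top$ be the first row of $X$, and let $X'$ contain the other rows. The first reply is $(\|\xi\|^2,X'\xi)$, with $\|\xi\|^2\sim\chi^2_m$. The Schur complement is
$$
W/v_1=X'\big(I-\xi\xi^\top/\|\xi\|^2\big)X'^\top.
$$
It has law $\mathcal W(n-1,m-1)$ and is independent of the reply.

Given this reply, a query to $W$ orthogonal to $v_1$ is equivalent to a query to $W/v_1$. By induction, $W/\Psi\sim\mathcal W(n-Q,m-Q)$. Moreover, $\det(\Psi^\top W\Psi)$ is the product of the successive pivots, so
$$
\mathbb E\log\det(\Psi^\top W\Psi)=\sum_{j=0}^{Q-1}\mathbb E\log\chi^2_{m-j}. \tag{13}
$$

*Step 2: a shifted determinant.* By (12), $(W+aI)/\Psi\succeq W/\Psi+aI$. The Schur determinant formula then gives
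$$
\det(\Psi^\top W\Psi+aI)\le\frac{\det(W+aI)}{\det(W/\Psi+aI)}.
$$
Let $\Delta_{n,m}:=\mathbb E\det(W+aI)$ for $W\sim\mathcal W(n,m)$. We bound the expected logarithm of the numerator by Jensen's inequality, and that of the denominator by (F3). For the latter, the gradient of $X\mapsto\log\det(XX^\top+aI)$ has squared norm
$$
\sum_i\frac{4\lambda_i}{(\lambda_i+a)^2}\le\frac na,
$$
where the $\lambda_i$ are the eigenvalues of $XX^\top$. Hence
$$
\mathbb E\log\det(\Psi^\top W\Psi+aI)\le\log\frac{\Delta_{n,m}}{\Delta_{n-Q,m-Q}}+\frac n{2a}. \tag{14}
$$

*Step 3: the ratio of expected determinants.* By (F2), a principal $j\times j$ minor of $W$ has mean $m!/(m-j)!$ for $j\le m$. Larger minors vanish. Expanding the determinant and setting $i=m-j$,
$$
\Delta_{n,m}=n!\,a^r\sum_{i=0}^mw_i,\qquad w_i:=\binom mi\frac{a^i}{(r+i)!}.
$$
Let $\iota$ be a random index with probabilities proportional to $w_i$. The identity
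$$
i(r+i)w_i=a(m-i+1)w_{i-1}
$$
implies $\mathbb E\iota^2\le am$. Since $\binom{m-1}i=\binom mi(1-i/m)$,
$$
\frac{\Delta_{n-1,m-1}}{\Delta_{n,m}}=\frac1n\Big(1-\frac{\mathbb E\iota}m\Big)\ge\frac1n\Big(1-\sqrt{\frac am}\Big).
$$

Apply this $Q$ times in (14), subtract (13), and use (F2). The expectation in the lemma is at most
$$
\frac n{2a}+\sum_{j=0}^{Q-1}\Big[\log\frac{n-j}{m-j}+\frac2{m-j}-\log\Big(1-\sqrt{\frac a{m-j}}\Big)\Big].
$$
Here $m-j\ge n/2$, so each square root is at most $1/2$. Each bracket is therefore at most $2(r+2)/n+2\sqrt{2a/n}$. ∎

### B.4 Proof of Theorem 5.2(i)

By (1), it suffices to show $\mathcal R\ge c\,\mathsf C$. Since $\mathsf S\ge k$, we may assume $\mathsf C\ge5\cdot10^8k$. Set
$$
\tau=\min\Big\{T,\Big\lfloor\frac N{1000s}\Big\rfloor\Big\},\qquad r=k(\tau+1),\qquad Q=(s+1)k\tau,\qquad a=\frac n{(100s)^2}.
$$
Then
$$
\tau\ge\frac{\min\{T,N/s\}}{2000}\ge250000s^2,\qquad r\le Q\le2sk\tau\le\frac n{500},\qquad r+2\le4k\tau.
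$$

Draw $W\sim\mathcal W(n,n-r)$. Apply Proposition 4.2 with
$$
H=I-\frac W{9n},\qquad\mathcal E=\{\|W\|\le9n\}.
$$
By (F3), $\mathbb P(\mathcal E)\ge1/2$. The kernel of $W$ has dimension at least $r$, so $\lambda_r(H)=1$.

Let $\nu$ count the eigenvalues of $\Psi^\top W\Psi$ that are at most $a$. Each contributes at least $\log2$ to the log-determinant in Lemma B.3. Therefore
$$
(\log2)\,\mathbb E\nu\le(0.016+0.06+0.02)\,k\tau,
$$
and in particular $\mathbb E\nu\le k\tau/4$.

The $k\tau$ smallest eigenvalues of $\Psi^\top W\Psi$ sum to at least $a(k\tau-\nu)$. Proposition 4.2 now gives
$$
\mathbb E\operatorname{Reg}\ge\frac a{9n}\big(k\tau\,\mathbb P(\mathcal E)-\mathbb E\nu\big)\ge\frac{k\tau}{36(100s)^2}\ge c\,\mathsf C.\qquad\blacksquare
$$

## References

- Z. Allen-Zhu and Y. Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. *ICML*, 2017.
- Z. D. Bai, B. Miao, and J. Tsay. Convergence rates of the spectral distributions of large Wigner matrices. *International Mathematical Journal*, 2002.
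- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- G. Buzaglo, D. Garber, E. Hazan, and O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
- Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021.
- D. Garber, E. Hazan, and T. Ma. Online learning of eigenvectors. *ICML*, 2015.
- E. Hazan, S. Kale, and M. K. Warmuth. On-line variance minimization in $O(n^2)$ per trial? *COLT*, 2010.
- M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
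- W. Kotłowski and M. K. Warmuth. PCA with Gaussian perturbations. arXiv:1506.04855, 2015.
- J. Nie, W. Kotłowski, and M. K. Warmuth. Online PCA with optimal regret. *JMLR*, 2016.
- S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 2014.
- M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.
- M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
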